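\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Sharper Lower Bounds on the Error Rate of Genie-Aided Lattice Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lattice decoder that tries every scaling factor $\alpha\in\RR$, and is told by a genie when it has succeeded, is studied on the Gaussian channel. Xue and Kurkoski bounded its word error rate (WER) from below using the covering sphere. We give a bound that also uses the volume and the minimum distance $d$ of the lattice. It holds for every non-zero lattice point in dimension $n\ge2$, is never weaker than the covering sphere bound, and is strictly stronger outside an explicit range of powers. In the high-power limit it gains 1.07 dB for E8 and 2.21 dB for BW16. As $n\to\infty$ with $d$ of order $\sqrt n$, its noise threshold is the best possible for any given normalized power, effective radius and larger covering radius. A second bound, on the average WER of a code, does not involve the covering radius. It shows that, under a peak power constraint and with $d$ of order $\sqrt n$, a genie-aided lattice code of fixed WER carries at most $O(1)$ nats more than the best code without a genie.
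\end{abstract}

\section{Introduction}

Lattice codes reach the capacity of the additive white Gaussian noise (AWGN) channel when the received vector is multiplied by a suitable factor $\alpha$ and then quantized to the lattice \cite{EZ}. In finite dimension, a vector that is decoded wrongly with one $\alpha$ may be decoded correctly with another, so a receiver that detects errors can try again. The limit of this strategy is the genie-aided decoder of Xue and Kurkoski \cite{XK}, which tries all real $\alpha$.

The main theorem of \cite{XK} bounds the WER of this decoder from below by enlarging the Voronoi region to its covering sphere. Using the effective sphere instead gives an estimate that agrees well with simulation, but is not proved to be a bound. The journal version \cite{XK2} keeps the same bound and leaves open how its tightness is related to the covering thickness. We know of no stronger bound for this decoder.

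The main result of this paper, Theorem~\ref{thm:main}, narrows the cone used in \cite{XK} by taking the volume and minimum distance of the lattice into account. It also removes the restriction that the transmitted point be longer than the covering radius. Theorem~\ref{thm:sharp} shows that the resulting noise threshold is optimal as $n\to\infty$, when the minimum distance is of order $\sqrt n$ and the normalized covering radius exceeds the normalized effective radius. In that regime it gives the least possible looseness of the covering sphere bound at each thickness. It also shows that the effective sphere estimate can tend to one while the true WER tends to zero. For the average WER of a code, Theorems~\ref{thm:code} and~\ref{thm:third} give bounds with no covering radius in them.

Several tools come from earlier work. Novaga and Song control the projections of a Voronoi region by a second moment of its inverse facet heights \cite[eq.~(26)]{NS}. Lemma~\ref{lem:shadow} is a worst-case estimate of that kind, and no novelty is claimed for it. The concavity step in Theorem~\ref{thm:main} is an elementary relative of the convexity of reciprocal polar volumes due to Campi and Gronchi \cite{CG}. Dadush and Bonifas \cite{DB} counted the Voronoi regions crossed by randomly shifted segments, whereas Lemma~\ref{lem:list} treats a random line through the origin by a different argument. That lemma is then combined with Shannon's cone argument \cite{Sh} and with the converse method of \cite{PPV}.

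Vectors are written in bold. The volume of the unit ball of $\RR^n$ is $\omega_n$, and $Q$ is the standard Gaussian tail function. Throughout, $n\ge2$.

\section{Preliminaries}

This section fixes the model and states the earlier results that are needed.

\subsection{Lattices}

Let $\Lambda\subset\RR^n$ be a full-rank lattice with minimum distance $d$. Its closed Voronoi region $\cV$ at the origin is a symmetric polytope of volume $V_n$. The covering radius is $r_c=\max_{\bw\in\cV}\|\bw\|$, the effective radius $r_e$ is given by $\omega_nr_e^n=V_n$, and the covering thickness is $(r_c/r_e)^n$. From $\cos\theta\le e^{-\theta^2/2}$ on $[-\pi/2,\pi/2]$ we get
\begin{equation}\label{eq:omega}
\frac{\omega_n}{\omega_{n-1}}=\int_{-\pi/2}^{\pi/2}\cos^n\theta\,d\theta\le\sqrt{\frac{2\pi}{n}}.
\end{equation}

Erez, Litsyn and Zamir \cite{ELZ} proved that there are lattices in $\RR^m$, $m\to\infty$, with the following three properties. First, $r_c/r_e\to1$. Second, $\liminf d/r_e>0$. Third, for each fixed $c<1$, white Gaussian noise of variance at most $c\,r_e^2/m$ leaves $\cV$ with probability tending to zero. We call such lattices \emph{good}.

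\subsection{Decoding scheme}

A point $\bx\in\Lambda$ is sent and $\by=\bx+\bz$ is received, where $\bz\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$. As in \cite{XK}, decoding succeeds exactly when $\by$ lies in the decodable region
\[
\cD(\bx)=\{\by:\alpha\by\in\bx+\cV\text{ for some }\alpha\in\RR\}.
\]
The WER for $\bx$ is $P_e(\bx)=\Pr(\by\notin\cD(\bx))$. We take the first coordinate along $\bx$ and write $\bz=(z_1,\bz')$, and likewise for other vectors.

\subsection{Covering sphere bound}

If $\|\bx\|=R$, then $\by$ falls outside the circular double cone of slope $T$ around $\bx$ with probability
\begin{align}
F(T,R)&=\Pr\big(\|\bz'\|>T|R+z_1|\big)\label{eq:F}\\
&=\int_{-\infty}^{\infty}\frac{e^{-z^2/2\sigma^2}}{\sqrt{2\pi\sigma^2}}\,
H\!\left(\frac{T^2(R+z)^2}{2\sigma^2}\right)dz,\notag
\end{align}
where $H(t)=\Gamma(\frac{n-1}2,t)/\Gamma(\frac{n-1}2)$ is the regularized upper incomplete gamma function. The function $F$ is strictly decreasing in $T$. In this notation, \cite[Theorem~1]{XK} states\footnote{The inequality is written as strict in \cite{XK}. Equality can occur for $n=2$, for example with $\Lambda=\ZZ^2$ and $\bx=(1,0)$.} that for $R>r_c$,
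\begin{equation}\label{eq:old}
P_e(\bx)\ge F(T_c,R),\qquad T_c=\frac{r_c}{\sqrt{R^2-r_c^2}}.
\end{equation}
The effective sphere estimate is the same expression with $r_e$ in place of $r_c$.

\section{Lower bound for a lattice point}

In this section the slope $T_c$ is reduced, and the new slope is shown to be asymptotically optimal.

\subsection{Shadow of the Voronoi region}

At high power, $\cD(\bx)$ is locally a cylinder over the projection of $\cV$ along $\bx$. Define the \emph{shadow radius} $r_s$ by
\begin{equation}\label{eq:rs}
\omega_{n-1}r_s^{n-1}=\sqrt n\,V_n/d .
\end{equation}
By \eqref{eq:omega},
\begin{equation}\label{eq:rsre}
r_s\le r_e\big(\sqrt{2\pi}\,r_e/d\big)^{1/(n-1)}.
\end{equation}

\begin{lemma}\label{lem:shadow}
Every orthogonal projection of $\cV$ onto a hyperplane has volume at most $\omega_{n-1}r_s^{n-1}$.
\end{lemma}

\begin{proof}
Each facet of $\cV$ has the form $\cV\cap(\bv+\cV)$ with $\bv\in\Lambda$. Its outer normal is $\hat\bv=\bv/\|\bv\|$. It is invariant under $\bw\mapsto\bv-\bw$, so its centroid is $\bv/2$. Let $A_\bv$ be its area and put $\mu_\bv=A_\bv\|\bv\|/2$. For a unit vector $\bu$, the divergence theorem for the field $\langle\bw,\bu\rangle\bu$ gives
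\[
\sum_\bv\mu_\bv\langle\bu,\hat\bv\rangle^2=V_n .
\]
Summing over an orthonormal basis gives $\sum_\bv\mu_\bv=nV_n$. By Cauchy's projection formula and the Cauchy--Schwarz inequality, the projection along $\bu$ has volume
\[
\frac12\sum_\bv A_\bv|\langle\bu,\hat\bv\rangle|
\le\frac1d\sum_\bv\mu_\bv|\langle\bu,\hat\bv\rangle|\le\frac{\sqrt n\,V_n}{d}.\qedhere
\]
\end{proof}

\subsection{Lower bound on error rate using the shadow radius}

At finite power, $\cV$ is seen from the origin in perspective, and Lemma~\ref{lem:shadow} does not apply directly. The gap is bridged by a concavity property in the inverse distance of the viewpoint. For positive $r$, $r_c$ and $R$, define
\begin{equation}\label{eq:T}
T(r,r_c,R)=\max_{\substack{0\le s\le r,\ 0\le t\le R/2\\ s^2+t^2\le r_c^2}}\ \frac{s}{R-t}.
\end{equation}
The derivative of $\sqrt{r_c^2-t^2}/(R-t)$ in $t$ has the sign of $r_c^2-tR$. Hence the maximum is attained at
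\begin{equation}\label{eq:tstar}
\begin{split}
t&=\min\Big\{\tfrac R2,\ \max\Big\{\sqrt{(r_c^2-r^2)_+},\ \tfrac{r_c^2}R\Big\}\Big\},\\
s&=\min\big\{r,\sqrt{r_c^2-t^2}\big\}.
\end{split}
\end{equation}
In particular, $T$ is continuous. It is also non-decreasing in $r$, and unchanged when all three arguments are scaled together.

\begin{theorem}\label{thm:main}
Let $\bx$ be a non-zero point of a lattice $\Lambda\subset\RR^n$. Put $R=\|\bx\|$ and $T_s=T(r_s,r_c,R)$. For every $\sigma>0$,
\begin{equation}\label{eq:main}
P_e(\bx)\ge F(T_s,R),
\end{equation}
and the inequality is strict if $n\ge3$. If $R>r_c$, then $T_s\le T_c$, with equality if and only if
\begin{equation}\label{eq:window}
R^2\ge2r_c^2\quad\text{and}\quad R^2(r_c^2-r_s^2)\le r_c^4 .
\end{equation}
\end{theorem}

\begin{proof}
Let $h=\max_{\bw\in\cV}|w_1|$. Since $\pm\bx\in\Lambda$, we have $h\le\min\{r_c,R/2\}$. For $\epsilon\in I=(-1/h,1/h)$ define
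\[
\cK_\epsilon=\Big\{\frac{\bw'}{1+\epsilon w_1}:\bw\in\cV\Big\}\subset\RR^{n-1}.
\]
Let $1/\phi(\epsilon)$ be the radius of the ball in $\RR^{n-1}$ with the same volume as $\cK_\epsilon$.

\emph{Step 1: $\phi$ is concave on $I$.} Let $\|\cdot\|_\cV$ be the norm with unit ball $\cV$. For $\bxi\in\RR^{n-1}$ put
\[
N_\epsilon(\bxi)=\min_{\tau\in\RR}\big\{\|(\tau,\bxi)\|_\cV+\epsilon\tau\big\}.
\]
The expression in braces is at least $(1-|\epsilon|h)\|(\tau,\bxi)\|_\cV$. So the minimum exists, and it is positive for $\bxi\ne\mathbf0$. It is positively homogeneous in $\bxi$. As a minimum of affine functions, it is concave in $\epsilon$.

We claim that $\cK_\epsilon=\{\bxi:N_\epsilon(\bxi)\le1\}$. If $\bw\in\cV$ and $(\tau,\bxi)=\bw/(1+\epsilon w_1)$, then
\[
\|(\tau,\bxi)\|_\cV\le\frac1{1+\epsilon w_1}=1-\epsilon\tau .
\]
Conversely, suppose $\|(\tau,\bxi)\|_\cV\le1-\epsilon\tau$. Then $1-\epsilon\tau>0$, the point $\bw=(\tau,\bxi)/(1-\epsilon\tau)$ lies in $\cV$, and $\bw'/(1+\epsilon w_1)=\bxi$. This proves the claim.

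Polar coordinates now give
\[
\phi(\epsilon)=\big(\EE\,N_\epsilon(\bxi)^{-(n-1)}\big)^{-1/(n-1)},
\]
with $\bxi$ uniform on the unit sphere of $\RR^{n-1}$. By the reverse Minkowski inequality, a power mean with negative exponent is a concave functional of a positive function. It is also increasing. Therefore $\phi$ is concave.

\emph{Step 2: a supporting line.} Lemma~\ref{lem:shadow} gives $\phi(0)\ge1/r_s$. Since $\|\cdot\|_\cV\ge\|\cdot\|/r_c$, for $|\epsilon|<1/r_c$ we also have
\begin{equation}\label{eq:circle}
\phi(\epsilon)\ge\min_\tau\Big\{\frac{\sqrt{1+\tau^2}}{r_c}+\epsilon\tau\Big\}=\sqrt{r_c^{-2}-\epsilon^2}.
\end{equation}
Take a supporting line of $\phi$ at the point $1/R\in I$. It lies above $\phi>0$ on $I$, so it can be written as $(1-t\epsilon)/s$ with $s>0$. Its value at $0$ gives $s\le r_s$. Its positivity on $I$ gives $|t|\le h\le R/2$. By \eqref{eq:circle},
\[
s\sqrt{r_c^{-2}-\epsilon^2}+t\epsilon\le1\qquad\text{for all }|\epsilon|<1/r_c .
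\]
The supremum of the left side is $\sqrt{s^2+t^2}/r_c$, so $s^2+t^2\le r_c^2$. Thus $(s,|t|)$ is feasible in \eqref{eq:T}, and
\begin{equation}\label{eq:vrad}
\frac1{R\,\phi(1/R)}=\frac s{R-t}\le T_s .
\end{equation}

\emph{Step 3: the error probability.} Almost surely $y_1\ne0$. In that case $\by\in\cD(\bx)$ if and only if $\by'/y_1=\bw'/(R+w_1)$ for some $\bw\in\cV$, that is,
\[
\bz'\in(y_1/R)\,\cK_{1/R}.
\]
By \eqref{eq:vrad}, this set has at most the volume of a ball of radius $T_s|y_1|$. The vector $\bz'$ is independent of $y_1=R+z_1$. Among sets of a given volume, the centered ball has the largest probability under $\bz'$. Conditioning on $y_1$ proves \eqref{eq:main}. For $n\ge3$ the polytope $\cK_{1/R}$ is not a ball, so the inequality is strict.

Finally, let $R>r_c$. On the whole disc $s^2+t^2\le r_c^2$, the maximum of $s/(R-t)$ is $T_c$. It is attained only at $t=r_c^2/R$ and $s=(r_c^2-r_c^4/R^2)^{1/2}$. This point is feasible in \eqref{eq:T} exactly when \eqref{eq:window} holds.
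\end{proof}

If $r_s<r_c$, the range \eqref{eq:window} is bounded, and it is empty if $r_c>\sqrt2\,r_s$. When the covering radius is unknown, \eqref{eq:main} can still be used with any upper bound on $r_c$, or with the slope $2r_s/R\ge T_s$.

\subsection{Asymptotic analysis}

First fix $\Lambda$ and $\sigma$, and let $R\to\infty$. Then $RT_s\to\min\{r_s,r_c\}$, so \eqref{eq:main} tends to
\[
\Pr\big(\|\bz'\|>\min\{r_s,r_c\}\big).
\]
The covering sphere bound and the effective sphere estimate have the same limit with radii $r_c$ and $r_e$, respectively. By \eqref{eq:rsre}, if $r_e/d$ is bounded, the high-power estimate becomes a true bound after a shift of $O(1/n)$ dB.

Next let $n\to\infty$. Fix $P>0$ and $0<\rho_e<\rho_c$. Call a sequence of lattices $\Lambda\subset\RR^n$ and points $\bx\in\Lambda$ \emph{admissible} if $\|\bx\|^2=nP$ and
\[
\frac{r_e}{\sqrt n}\to\rho_e,\qquad\frac{r_c}{\sqrt n}\to\rho_c,\qquad\liminf\frac d{\sqrt n}>0 .
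\]

\begin{theorem}\label{thm:sharp}
Let $\sigma_*=\sqrt P\,T(\rho_e,\rho_c,\sqrt P)$, and fix $\sigma>0$.
\begin{enumerate}
\item[(a)] If $\sigma>\sigma_*$, then the bound \eqref{eq:main} tends to $1$ for every admissible sequence.
\item[(b)] If $\sigma<\sigma_*$, then $P_e(\bx)\to0$ for some admissible sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho=\sqrt P$. By \eqref{eq:rsre}, $\limsup T_s\le\sigma_*/\rho$. Also $\|\bz'\|/|R+z_1|\to\sigma/\rho$ in probability. This proves (a).

For (b), let $(s,t)$ attain $T(\rho_e,\rho_c,\rho)$, and put $\tau=t/\rho$ and $b=(1-\tau)\sigma$. Then $b<s$, so $b<\rho_e$ and $b^2+t^2<\rho_c^2$. These two inequalities survive a small change of $t$, so we may assume $0<\tau<1/2$. They allow us to choose $a\in(0,t)$ with
\begin{equation}\label{eq:a}
b^2+t^2<\rho_e^2+a^2<\rho_c^2 .
\end{equation}

\emph{Step 1: a lattice in $\RR^3$.} Let $j=\lfloor1/(2\tau)\rfloor$, so that $1/2<2j\tau\le1$. Put $p=a/(2j\tau)\in[a,2a)$ and $q=\sqrt{2ap-p^2}\in(0,p]$. The planar lattice generated by $(p,q)$ and $(p,-q)$ has Voronoi vertices $(\pm a,0)$ and $(\pm(p-a),\pm q)$, all of norm $a$. It contains $(2jp,0)=(a/\tau,0)$, and $a/\tau<\rho$.

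Let $\Gamma$ be the product of this lattice with $\eta\ZZ$, where $\eta=\sqrt{\rho^2-a^2/\tau^2}/N$. Here $N>j$ is a prime so large that
\begin{equation}\label{eq:gamma}
r_c(\Gamma)^2=a^2+\eta^2/4<\rho_c^2-\rho_e^2 .
\end{equation}
The vector $\bg_1=(a/\tau,0,N\eta)\in\Gamma$ has norm $\rho$. Its integer coordinates $(j,j,N)$ are coprime, so it extends to a basis $\bg_1,\bg_2,\bg_3$ of $\Gamma$. Since $(a,0)$ is a Voronoi vertex, $\pm\tau\bg_1$ is at distance at least $a$ from $\Gamma$.

\emph{Step 2: the lattice $\Lambda$.} Let $m=n-4$, and let $\Lambda'\subset\RR^m$ be good, with effective radius $\rho_e\sqrt n$. Draw $\bu_2$ and $\bu_3$ independently and uniformly from its Voronoi region. Let $\Lambda_1\subset\RR^{n-1}$ consist of the points
\[
\Big(\sqrt n\sum_{i=1}^3k_i\bg_i,\ \ \boldsymbol\lambda+k_2\bu_2+k_3\bu_3\Big),\quad k_i\in\ZZ,\ \boldsymbol\lambda\in\Lambda' .
\]
Decoding the two blocks in turn shows that $r_c(\Lambda_1)^2\le n\,r_c(\Gamma)^2+r_c(\Lambda')^2$. By \eqref{eq:gamma}, the number
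\[
\kappa=2\sqrt{n\rho_c^2-r_c(\Lambda_1)^2}
\]
is therefore of order $\sqrt n$, uniformly in $\bu_2,\bu_3$. Put $\Lambda=\Lambda_1\times\kappa\ZZ$ and $\bx=(\sqrt n\,\bg_1,\mathbf0,0)$.

Then $\|\bx\|^2=nP$ and $r_c(\Lambda)=\rho_c\sqrt n$. The volumes of $\Lambda$ and $\Lambda'$ differ by a factor of order $n^2$, so $r_e(\Lambda)/\sqrt n\to\rho_e$. Also $d(\Lambda)\ge\min\{\kappa,\sqrt n\,d(\Gamma),d(\Lambda')\}$. The sequence is thus admissible for every choice of $\bu_2,\bu_3$.

\emph{Step 3: decoding with $\alpha=1-\tau$.} Split $\alpha\by-\bx$ into blocks $(\bw_1,\bw_2,w_3)$ of lengths $3$, $m$ and $1$. The vectors $\bw_1+\tau\sqrt n\,\bg_1$, $\bw_2$ and $w_3$ have independent $\mathcal N(0,b^2)$ entries. By \eqref{eq:a}, there are $\delta>0$ and $\nu\in(0,1)$ with
\[
t^2+b^2-a^2+2\delta=\nu^2\rho_e^2 .
\]
Since $b<\rho_e$, with probability tending to one $\bw_2$ lies in the Voronoi region of $\Lambda'$ and
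\[
\|\bw_1+\tau\sqrt n\,\bg_1\|,\,|w_3|\le n^{1/4},\qquad\|\bw_2\|^2\le n(b^2+\delta).
\]
Fix such a noise vector, and let $n$ be large. The last coordinate is decoded correctly. So an error requires a point $(\bv_1,\bv_2)\in\Lambda_1$ that is closer to $(\bw_1,\bw_2)$ than the origin is.

Such a point cannot have $k_2=k_3=0$. Indeed, because $\tau<1/2$, the multiple of $\sqrt n\,\bg_1$ nearest to $\bw_1$ is $\mathbf0$, and the point of $\Lambda'$ nearest to $\bw_2$ is also $\mathbf0$. The competing point has norm $O(\sqrt n)$, so only a bounded number of triples $(k_1,k_2,k_3)$ can occur. Moreover,
\begin{align*}
\|\bw_2-\bv_2\|^2&\le\|\bw_1\|^2+\|\bw_2\|^2-\|\bw_1-\bv_1\|^2\\
&\le n(t^2+b^2-a^2+2\delta)=n\nu^2\rho_e^2 .
\end{align*}
For $(k_2,k_3)\ne(0,0)$, the shift $k_2\bu_2+k_3\bu_3$ is uniform modulo $\Lambda'$. By comparing volumes, the corresponding coset meets this ball around $\bw_2$ with probability at most $\nu^m$. Hence the mean of $P_e(\bx)$ over $\bu_2,\bu_3$ tends to zero, and some choice of the shifts proves (b).
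\end{proof}

For $P>\rho_c^2$, the noise threshold of the covering sphere bound is $\sigma_c=\rho_c\sqrt{P/(P-\rho_c^2)}$. Theorem~\ref{thm:sharp} shows that its least possible looseness over admissible sequences is the factor $\sigma_c/\sigma_*$. This factor equals one exactly when
\[
2\rho_c^2\le P\le\rho_c^4/(\rho_c^2-\rho_e^2).
\]
As $P\to\infty$ it tends to $\rho_c/\rho_e$, the limiting $n$th root of the covering thickness.

The theorem also shows that the effective sphere estimate is not a lower bound for individual points. If $\rho_c^2\ge\rho_e^2+P/4$, then $\sigma_*=2\rho_e$. The estimate, however, tends to one once $\sigma>\rho_e\sqrt{P/(P-\rho_e^2)}$. For large $P$ these two thresholds are almost 6 dB apart.

\section{Lower bound for a lattice code}

Although one point may have a wide decodable region, the points of a large code cannot all have one. This section turns that observation into bounds on the average WER $\bar P_e$ of a finite code $\cC\subset\Lambda$ with $M$ equiprobable codewords.

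\subsection{Total solid angle of the decodable regions}

Let $\Omega(\bx)$ be the fraction of the unit sphere that lies in $\cD(\bx)$.

\begin{lemma}\label{lem:list}
For $R>0$ and $0\le R_1\le R$,
\begin{equation}\label{eq:L}
\sum_{\substack{\bx\in\Lambda\\R_1\le\|\bx\|\le R}}\Omega(\bx)\le L:=2+\frac4d\sqrt{nR(R-R_1)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal A=\{\bx\in\Lambda:\|\bx\|\le R\}$. Let $\cW_\bx\supseteq\bx+\cV$ be the Voronoi region of $\bx$ with respect to the finite set $\mathcal A$. Let $\bu$ be uniform in the unit ball $\mathcal B$. Call $\bx$ \emph{visited} if $\bu\in\beta\cW_\bx$ for some $\beta>0$. Allowing for both signs of $\alpha$, we have
\[
\Omega(\bx)\le2\Pr(\bx\text{ is visited}).
\]

The condition $\bu\in\beta\cW_\bx$ says that $\bx$ maximizes
\[
f_\bx(\beta)=\langle\bu,\bx\rangle-\beta\|\bx\|^2/2
\]
over $\mathcal A$. Comparison with $f_{\mathbf0}=0$ shows that, for any $\bu$ of norm at most one, a maximizer satisfies
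\begin{equation}\label{eq:m}
\|\bx\|\le\psi(\beta):=\min\{R,2/\beta\}.
\end{equation}

Almost surely the lines $f_\bx$ are distinct, and no three of them meet at a point with $\beta>0$. For the second assertion, the points equidistant from three given points form an affine subspace of dimension at most $n-2$ or the empty set, and the cone over it has measure zero. The visited points therefore correspond to the successive pieces of the upper envelope of these lines. Their norms strictly decrease as $\beta$ grows.

Consider the breakpoints at which the maximizer changes from $\bx$ to $\tilde\bx$ with $\|\tilde\bx\|\ge R_1$, and let $J$ be their number. At most $1+J$ visited points have norm at least $R_1$. At such a breakpoint $\beta$, put $\Delta=(\|\bx\|^2-\|\tilde\bx\|^2)/2>0$. By \eqref{eq:m}, $\Delta\le\psi(\beta)(\|\bx\|-\|\tilde\bx\|)$. Summing over the $J$ breakpoints gives
\begin{equation}\label{eq:first}
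\sum\frac{\Delta}{\psi(\beta)}\le R-R_1 .
\end{equation}

We next bound the sum of the reciprocals. Let $A_{\bx\tilde\bx}(\beta)$ be the $(n-1)$-dimensional volume of $\mathcal B\cap\beta(\cW_\bx\cap\cW_{\tilde\bx})$. Apply the divergence theorem to the constant field $\bx$ on $\mathcal B\cap\beta\cW_\bx$, and sum over $\bx\in\mathcal A$. The two sides of each interface together contribute $-A_{\bx\tilde\bx}(\beta)\|\bx-\tilde\bx\|$. By \eqref{eq:m}, the unit sphere contributes at most $n\omega_n\psi(\beta)$. Hence
\begin{equation}\label{eq:div}
\sum_{\{\bx,\tilde\bx\}}A_{\bx\tilde\bx}(\beta)\,\|\bx-\tilde\bx\|\le n\omega_n\psi(\beta).
\end{equation}
A change from $\bx$ to $\tilde\bx$ can occur only at $\beta=\langle\bu,\bx-\tilde\bx\rangle/\Delta$. This is a linear function of $\bu$ whose gradient has length $\|\bx-\tilde\bx\|/\Delta$. Integrating over its level sets, and then using $\|\bx-\tilde\bx\|\ge d$ and \eqref{eq:div}, we obtain
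\begin{align}
\EE\sum\frac{\psi(\beta)}\Delta
&\le\frac1{\omega_n}\int_0^\infty\psi(\beta)\sum_{\{\bx,\tilde\bx\}}\frac{A_{\bx\tilde\bx}(\beta)}{\|\bx-\tilde\bx\|}\,d\beta\notag\\
&\le\frac n{d^2}\int_0^\infty\psi(\beta)^2\,d\beta=\frac{4nR}{d^2}.\label{eq:second}
\end{align}
The Cauchy--Schwarz inequality, applied to \eqref{eq:first} and \eqref{eq:second}, gives $\EE J\le\frac2d\sqrt{nR(R-R_1)}$. The sum in \eqref{eq:L} is at most $2(1+\EE J)$.
\end{proof}

\subsection{Lower bound on average error rate}

\begin{theorem}\label{thm:code}
Suppose all codewords satisfy $R_1\le\|\bx\|\le R$, and $M>L$, with $L$ as in \eqref{eq:L}. Define $\theta\in(0,\pi/2)$ by
\begin{equation}\label{eq:theta}
\frac{\int_0^\theta\sin^{n-2}\varphi\,d\varphi}{\int_0^{\pi/2}\sin^{n-2}\varphi\,d\varphi}=\frac LM .
\end{equation}
Then $\bar P_e\ge F(\tan\theta,R)$ for every $\sigma>0$.
\end{theorem}

\begin{proof}
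The region $\cD(\bx)$ is a cone that is symmetric about the origin. So $1-P_e(\bx)$ is the integral, over the unit vectors $\bxi\in\cD(\bx)$, of a density proportional to
\[
\int_0^\infty r^{n-1}e^{-r^2/2\sigma^2}\cosh\big(r\|\bx\|\xi_1/\sigma^2\big)\,dr .
\]
This density is non-decreasing in $|\xi_1|$. Among symmetric cones occupying a fraction $\Omega$ of the sphere, the circular double cone around $\bx$ therefore has the largest probability. Call this probability $S(\Omega,\|\bx\|)$.

The monotonicity of the density makes $S$ concave and non-decreasing in $\Omega$. By \eqref{eq:F}, $S$ is non-decreasing in its second argument, because $|R+z_1|$ is stochastically increasing in $R\ge0$. Jensen's inequality and Lemma~\ref{lem:list} now give
\[
1-\bar P_e\le\frac1M\sum_{\bx\in\cC}S(\Omega(\bx),R)\le S(L/M,R).
\]
The right side equals $1-F(\tan\theta,R)$.
\end{proof}

This is the formula \eqref{eq:old} with $r_c$ replaced by $r=R\sin\theta$. The left side of \eqref{eq:theta} is at least $\frac{2\omega_{n-1}}{n\omega_n}\sin^{n-1}\theta$. Suppose that $R_1=0$, $R\ge r_e$ and $M\ge(R/r_e)^n$, which is the size suggested by volume for spherical shaping. Then \eqref{eq:omega} gives
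\[
(r/r_e)^{n-1}\le\sqrt{\pi n/2}\,\big(2+4\sqrt n\,r_e/d\big).
\]
For such codes, with $r_e/d$ bounded, the effective sphere estimate at norm $R$ becomes a true bound once $r_e$ is enlarged by a factor $1+O(\frac{\ln n}n)$. This holds whatever the covering radius.

\subsection{Largest code size}

Normalize $\sigma=1$. The capacity and dispersion of the AWGN channel at power $P$ are
\[
C=\tfrac12\ln(1+P),\qquad W=\frac{P(P+2)}{2(1+P)^2}.
\]

\begin{theorem}\label{thm:third}
Fix $P>0$ and $\varepsilon\in(0,1)$. Suppose $\|\bx\|^2\le nP$ for all $\bx\in\cC\subset\Lambda$, and $\bar P_e\le\varepsilon$. Then for all large $n$,
\begin{align*}
\ln M\le{}&nC-\sqrt{nW}\,Q^{-1}(\varepsilon)+\tfrac12\ln n\\
&+\ln\big(1+\sqrt n/d\big)+O(1).
\end{align*}
The $O(1)$ term and the threshold on $n$ depend only on $P$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Put $R=\sqrt{nP}$. For $\|\bx\|=\ell$, the log-likelihood ratio of $\mathcal N(\bx,\mathbf I_n)$ to $\mathcal N(\mathbf0,(1+P)\mathbf I_n)$ at $\bx+\bz$ is
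\[
i_\ell=nC+\frac{\ell^2+2\ell z_1-P\|\bz\|^2}{2(1+P)} .
\]
Put $k(\bx)=R(R-\ell)/(4(1+P))$. If $z_1\ge-R/4$, then
\[
i_R-i_\ell=\frac{(R-\ell)(R+\ell+2z_1)}{2(1+P)}\ge k(\bx).
\]
The centered Gaussian law gives $\cD(\bx)$ probability $\Omega(\bx)$. Splitting $\cD(\bx)$ according to whether $i_\ell>\gamma-k(\bx)$, we find for every real $\gamma$ that
\begin{equation}\label{eq:split}
1-P_e(\bx)\le\Pr(i_R>\gamma)+Q(R/4)+e^{\gamma-k(\bx)}\Omega(\bx).
\end{equation}
Apply Lemma~\ref{lem:list} with $R_1=(R-4(1+P)v/R)_+$ for each $v\ge0$. This gives
\begin{align*}
\sum_{\bx\in\cC}e^{-k(\bx)}\Omega(\bx)
&=\int_0^\infty e^{-v}\sum_{\bx\in\cC:\,k(\bx)\le v}\Omega(\bx)\,dv\\
&\le\int_0^\infty e^{-v}\Big(2+\frac8d\sqrt{n(1+P)v}\Big)dv\\
&=2+\frac4d\sqrt{\pi n(1+P)}=:L' .
\end{align*}

By rotation invariance, $i_R$ has the law of a sum of $n$ independent copies of $C+\frac{P+2\sqrt P Z-PZ^2}{2(1+P)}$, with $Z$ standard normal. Each copy has mean $C$ and variance $W$. By the Berry--Esseen theorem, for large $n$ there is $\gamma=nC-\sqrt{nW}Q^{-1}(\varepsilon)+O(1)$ such that
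\[
\Pr(i_R>\gamma)\le1-\varepsilon-2/\sqrt n .
\]
Also $Q(R/4)\le1/\sqrt n$ for large $n$. Averaging \eqref{eq:split} over $\cC$ gives $M\le\sqrt n\,e^\gamma L'$, which is the claim.
\end{proof}

Without a genie, the best code under the same power constraint and average error probability has
\[
\ln M=nC-\sqrt{nW}Q^{-1}(\varepsilon)+\tfrac12\ln n+O(1)
\]
\cite{PPV,TT}. So when $d/\sqrt n$ is bounded below, the genie cannot improve any of these three terms.

The dependence on $\ln(1/d)$ cannot be removed. In $d\ZZ\times A\ZZ^{n-1}$, take the codewords $(kd,0,\dots,0)$ with $1\le k\le R/d$. The choice $\alpha=kd/y_1$ shows that $\bar P_e\to0$ as $A\to\infty$, while $M=\lfloor R/d\rfloor$.

\section{Numerical Evaluation}

Table~\ref{tab:gain} evaluates \eqref{eq:rs} and \eqref{eq:T} for the two lattices studied in \cite{XK}, with parameters from \cite[Ch.~4]{CS}. The gain is the slope ratio $20\log_{10}(T_c/T_s)$. As $R\to\infty$, it is exactly the horizontal distance between the two WER bounds. The smaller value of $R^2$ in each column is close to the average codeword energy of the code simulated in \cite{XK}.

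\begin{table}[t]
\centering
\caption{Gain of Theorem~\ref{thm:main} over the covering sphere bound}
\label{tab:gain}
\begin{tabular}{lcc}
\hline
 & E8 & BW16\\
\hline
$V_n$, $d$ & $1$, $\sqrt2$ & $16$, $2$\\
Covering radius $r_c$ & 1.000 & 1.732\\
Shadow radius $r_s$ & 0.884 & 1.344\\
Effective radius $r_e$ & 0.839 & 1.302\\
Values of $R^2$ satisfying \eqref{eq:window} & 2, 4 & 6\\
Gain at $R^2=10$ (E8), $42$ (BW16) & 0.14 dB & 0.92 dB\\
Gain at $R^2=170$ (E8), $682$ (BW16) & 0.78 dB & 1.85 dB\\
Gain as $R\to\infty$ & 1.07 dB & 2.21 dB\\
\hline
\end{tabular}
\end{table}

The new bound is strictly stronger on all but two shells of E8 and all but one shell of BW16. At high power, the distance from the bound to the effective sphere estimate drops from 1.52 dB to 0.45 dB for E8, and from 2.48 dB to 0.27 dB for BW16.

At low power the gain for E8 is small, and Theorem~\ref{thm:code} can do better on average. For the $30240$ points of E8 with $R^2=10$, it applies with $L=2$ and gives $R\sin\theta\approx0.949$. This is a slope gain of 0.50 dB.

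\section{Conclusion}

The covering sphere bound for genie-aided lattice decoding was replaced by a bound of the same form, which is never weaker and applies to every non-zero lattice point. Its noise threshold was shown to be optimal for admissible sequences of lattices. For codes with a peak power constraint and minimum distance of order $\sqrt n$, the genie was shown to give at most $O(1)$ nats over the best ordinary code. The optimality in Theorem~\ref{thm:sharp} is a statement about the best lattice with given parameters in large dimension. The exact WER of a particular lattice, such as E8 at finite power, is not determined here.

\end{document}
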